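\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf\large SHARP LIMITS TO THE SUPPRESSION OF FIRING VARIABILITY
IN A SPIKING NEURON WITH DELAYED FAST INHIBITORY FEEDBACK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study threshold neurons which sum excitatory impulses with an arbitrary
nonnegative, nonincreasing decay law. The input is a Poisson stream with
independent, identically distributed heights. A feedback line, which holds at
most one impulse, resets the neuron after a fixed delay. Vidybida and Shchur
expressed the interspike interval distribution of such a neuron through the one
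without feedback. We determine how much variability the feedback can remove,
over all these neurons and all delays. The mean interval is at most doubled, its
coefficient of variation is at most halved, and both factors are sharp.

The effect on spike counts can be much stronger. Let $F$ and $F^0$ be the
long-time Fano factors with and without feedback. We prove that always
$F\ge (F^0)^2/(4+F^0)$, and that, as $F^0\to0$,
\[
F\ge (C_*-o(1))\,(F^0)^2\ln\frac1{F^0},\qquad
C_*=4\min_{x>0}\frac{e^x-1}{x^2}=6.176\dots
\]
A perfect integrator with two impulse heights shows that $C_*$ is the best
constant. Under a fixed suprathreshold drive made of small equal impulses, the
leaky integrate-and-fire and binding neurons reach the same order, with the
constant $8$. Finally, if a neuron without feedback uses $\bar n$ input impulses
per spike on average, then $F\ge(8-o(1))\ln \bar n/\bar n^2$ as
$\bar n\to\infty$, and the ordinary perfect integrator attains this
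asymptotically.
\end{abstract}

\section{Introduction}

The accuracy of a rate code is limited by fluctuations of the number of spikes in
the observation window, \cite{Shadlen1998}. A neuron reduces the fluctuations of
its input by summation. A perfect integrator which fires at every $n$th impulse
of a Poisson stream has Fano factor $1/n$, against $1$ at its input,
\cite{Softky1993}. A further reduction is possible if the output interspike
intervals (ISIs) are negatively correlated, \cite{Ratnam2000,Chacron2004}. One
source of ISI correlations is an inhibitory synapse of a neuron onto itself. Such
synapses are known to make the firing of cortical interneurons more precise,
\cite{Bacci2006}.

How much variability can a single inhibitory feedback line remove? The question
resembles the one posed in \cite{Lestas2010} for molecular feedback loops. To be
useful, an answer should not depend on the details of a neuronal model.

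A suitable framework is given by Vidybida and Shchur in \cite{VS2018}. For a
class of neurons with delayed fast inhibitory feedback, they express the ISI
probability density function (pdf) $p(t)$ and its moments through the pdf
$p^0(t)$ without feedback. For threshold 2 and short delays, they make the
relations between moments explicit and independent of the decay law. Earlier,
Vidybida and Kravchuk \cite{VK2013} observed for the binding and the leaky
integrate-and-fire (LIF) neurons with low thresholds that this feedback changes
the ISI coefficient of variation only a little. The relation between the pdfs has
been extended to renewal input in \cite{SV2021}, and the output is known to be
non-Markov, \cite{KV2013,V2015}. To our knowledge, no bounds on the variability
which are uniform over the class and over the delay have been published.

In this paper, we obtain such bounds and show by examples how far they can be
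improved. We assume a nonnegative, nonincreasing decay law, Poisson input with
independent identically distributed (i.i.d.) heights, and the one-impulse line of
\cite{VS2018}, see Secs.~\ref{class}, \ref{line}. For the first two moments of
$p(t)$, the observation of \cite{VK2013} reflects a general law: the feedback can
at most double the mean ISI and at most halve the coefficient of variation, see
Theorem~\ref{thmom}.

Further, we show that the long-time Fano factor behaves differently. The feedback
can nearly square it, and cannot do more. If $F$ and $F^0$ are its values with
and without feedback, then our main result is
\begin{equation}\label{main}
\liminf_{F^0\to0}\ \frac{F}{(F^0)^2\ln(1/F^0)}=C_*,\qquad
C_*=4\min_{x>0}\frac{e^x-1}{x^2}=6.176\dots,
\end{equation}
where the lower limit is taken over all neurons of the class and all delays, see
Theorems~\ref{thlow}, \ref{thex}. A bound valid for every $F^0$ is given in
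Theorem~\ref{thgen}.

The reason for the gain is simple. If the neuron is regular enough, the number of
spikes fired while an impulse passes the line is nearly always the same. The
timing errors of all these spikes are then erased by the reset. A related idea is
used in the theory of clocks, where a signal is placed safely between two ticks
of a regular clock, \cite{Yang2019}. The number of ticks within a fixed delay is
also studied in \cite{Dominguez2026}, for a fixed clock and a delay tending to
infinity. The harder part of (\ref{main}) is the lower bound, because the ISI
distribution may change arbitrarily within the class as $F^0\to0$.

Finally, we consider the standard models. If a neuron without feedback uses on
average $\bar n$ input impulses per spike, then
$F\ge(8-o(1))\ln\bar n/\bar n^2$, see Theorem~\ref{thn}. For any fixed decay law
and a fixed suprathreshold drive made of small equal impulses, the best delay
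gives $F\sim8(F^0)^2\ln(1/F^0)$, see Theorem~\ref{thstd}. Thus the ordinary
perfect integrator is asymptotically optimal for a given $\bar n$, but not for a
given $F^0$.

\section{Methods}

\subsection{Class of neuronal models}\label{class}

A neuron is specified by a threshold $V_0>0$, a decay law $y(u)$ and its input.
We impose the following conditions.
\begin{itemize}
\item Cond1: The arrival times $t_1<t_2<\dots$ of input impulses form a Poisson
process with intensity $\lambda$. Their heights $h_i>0$ are i.i.d.\ and
independent of the arrival times.
\item Cond2: The function $y\colon[0;\infty[\,\to[0;1]$ is nonincreasing, and
$y(0)=1$.
\item Cond3: If the last reset was at the moment $t'$, the voltage is
\[
V(t)=\sum_{t'<t_i\le t}h_i\,y(t-t_i).
\]
Once $V(t)>V_0$, the neuron fires and is reset.
\item Cond4: Without feedback, the ISI $X$ has a pdf $p^0(t)$ with finite
moments.
\end{itemize}
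Examples are the perfect integrator, $y\equiv1$, the LIF neuron,
$y(u)=e^{-u/\tau}$, and the binding neuron, for which $y$ is the indicator of
$[0;\tau[$. This is the class of \cite{VS2018}, with $y\ge0$ stated explicitly
and continuity of $y$ not required. In \cite{VS2018}, the heights are equal in
all the examples, while the general formulas also allow them to be random, or to
depend on the impulse number or on the input intervals. Cond1 lies in between.
Some restriction of this kind is necessary, see Sec.~\ref{disc}.

\subsection{Type of feedback}\label{line}

The feedback line is the same as in \cite{VS2018}.
\begin{itemize}
\item Prop1: An impulse passes the line in a fixed time $\Delta>0$.
\item Prop2: An output spike enters the line if and only if the line is empty.
\item Prop3: An impulse leaving the line resets the neuron and has no later
effect.
\end{itemize}
Below, ``neuron'' always means a model satisfying Cond1--Cond4, and ``feedback''
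means a line satisfying Prop1--Prop3.

\subsection{Measures of variability}

As in \cite{VS2018}, $W_k$ and $W_k^0$ are the $k$th moments of the stationary
ISI pdfs $p(t)$ and $p^0(t)$, and $P^0(t)=\PP(X>t)$. The coefficient of variation
and the Fano factor are
\[
c=\frac{\sqrt{W_2-W_1^2}}{W_1},\qquad
F=\lim_{t\to\infty}\frac{\Var N(t)}{\E N(t)},
\]
where $N(t)$ is the number of output spikes in $]0;t]$ and a spike enters the
line at the moment 0. The same quantities without feedback are $c^0$ and $F^0$.
The mean number of input impulses per ISI without feedback is
$\bar n=\lambda W_1^0$.

Unless stated otherwise, we take $W_1^0$ as the unit of time and write
\[
v=\Var X,\qquad L=\ln(1/v),\qquad Z=X-1 .
\]
Consecutive ISIs without feedback are i.i.d.\ copies $X_1,X_2,\dots$ of $X$. We
put $Z_i=X_i-1$, $S_k=X_1+\dots+X_k$ and $x_+=\max(x,0)$.

\subsection{Mathematical tools}

We use four standard facts.
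\begin{itemize}
\item T1, \cite{Cox1962}: If the intervals of a renewal process have a pdf with
mean $m$ and finite variance $\sigma^2$, then the number of renewals up to
$t\to\infty$ has mean $\sim t/m$ and variance $\sim t\sigma^2/m^3$. In
particular, $F^0=(c^0)^2=v$.
\item T2 (Wald's identities), \cite{Gut2009}: For a stopping time $\nu$ with
finite mean, $\E S_\nu=\E\nu$ and $\E(S_\nu-\nu)^2=v\,\E\nu$.
\item T3 (G\"artner--Ellis theorem), \cite[Theorem 2.3.6]{DZ1998}: Consider a
sequence of random variables $Y$ and of numbers $l\to\infty$. Suppose that
$l^{-1}\ln\E e^{\theta lY}\to\Lambda(\theta)$ for all real $\theta$, where
$\Lambda$ is finite and differentiable. Then for any open set $O$
\[
\liminf l^{-1}\ln\PP(Y\in O)\ge-\inf_{x\in O}\Lambda^*(x),\qquad
\Lambda^*(x)=\sup_\theta\,(\theta x-\Lambda(\theta)).
\]
\item T4: If a probability measure $\QQ$ has relative entropy $H$ with respect to
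$\PP$, then $\QQ(A)\ln(1/\PP(A))\le H+\ln2$ for any event $A$. This holds because
relative entropy does not increase on passing to the partition $\{A,A^c\}$.
\end{itemize}

\section{Results}

\subsection{Time to the next spike without feedback}

Remove the feedback line, let the neuron fire at the moment 0, and fix $s\ge0$.
Denote by $R_s$ the time from $s$ to the first spike after $s$. Feed the same
input to a copy of the neuron which is reset at $s$, and let the copy first fire
at $s+X'$. Since $y\ge0$, the voltage of the original is at least that of the
copy until one of them fires. Hence
\begin{equation}\label{couple}
R_s\le X',
\end{equation}
where $X'$ has the pdf $p^0$ and is independent of the input on $[0;s]$. In
particular,
\begin{equation}\label{nbu}
P^0(s+t)\le P^0(s)P^0(t).
\end{equation}
In reliability theory, this property is called ``new better than used'',
\cite{BP1975}.

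On the event $R_s>t$, we have $R_s-t=R_{s+t}$. Therefore, (\ref{couple}) gives
$\E(R_s-t)_+\le\PP(R_s>t)$. Integration over $t\ge0$ gives
$\E R_s^2\le2\E R_s$. Since $2r-r^2\le1$ for any $r$, and $R_0=X$, we obtain
\begin{equation}\label{resid}
\E R_s\le1,\qquad \Var R_s\le1,\qquad v\le1 .
\end{equation}

\subsection{Fano factor: general relation}

Now restore the line. Call a \emph{cycle} the period between two consecutive
spikes which enter it. During the first $\Delta$ units of a cycle, the neuron
behaves as one without feedback. It fires $\nu-1$ spikes there, where
\[
\nu=\min\{i\colon S_i>\Delta\},\qquad U=\E\nu .
\]
All moments of $\nu$ are finite, because
\begin{equation}\label{nutail}
\PP(\nu>i)=\PP(S_i\le\Delta)\le e^\Delta(\E e^{-X})^i .
\end{equation}
The neuron is then reset, and its next spike ends the cycle. So a cycle consists
of $\nu$ ISIs and lasts $\Delta+X'$, where $X'$ has the pdf $p^0$ and is
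independent of $\nu$. Different cycles are i.i.d.

Stationary averages over ISIs are averages over a cycle. Thus the fraction of
ISIs which start with a fresh impulse in the line is $a=1/U$, and
\begin{equation}\label{mean}
W_1=\frac{\Delta+W_1^0}{U}.
\end{equation}
This is the relation $W_1=a(W_1^0+\Delta)$, found for threshold 2 in
\cite{VK2013,VS2018}.

Let $N_c(t)$ be the number of cycles completed by the moment $t$. It is
independent of the numbers $\nu_1,\nu_2,\dots$ of ISIs in the cycles. The
difference $N(t)-\sum_{i\le N_c(t)}\nu_i$ lies between 0 and $\nu_{N_c(t)+1}$, so
its second moment is bounded. Consequently,
\[
\E N(t)\sim U\,\E N_c(t),\qquad
\Var N(t)\sim\E N_c(t)\Var\nu+U^2\Var N_c(t).
\]
Applying T1 to $N_c(t)$, we get, in any unit of time,
\begin{equation}\label{fano}
F=\frac{\Var\nu}{U}+\frac{U\Var X}{(\Delta+W_1^0)^2}.
\end{equation}
As a check, for exponential $X$ we have $U=1+\Delta$ and $\Var\nu=\Delta$, which
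gives $F=1$.

\subsection{Moments of pdf: sharp bounds}

Since $S_\nu=\Delta+R_\Delta$, it follows from T2 and (\ref{resid}) that
\begin{equation}\label{U}
\Delta<U\le\Delta+1 .
\end{equation}
By (\ref{mean}), $1\le W_1<1+1/U\le2$.

For the second moment, consider an ISI at whose beginning the impulse in the line
has time to live $s$. This ISI, $T_s$, equals $X$ if $X\le s$ and $s+X'$
otherwise, with $X'$ an independent copy of $X$. We claim that
\begin{equation}\label{cvs}
\Var T_s\ge\frac v4\,(\E T_s)^2 .
\end{equation}
Put $P=P^0(s)$ and $Q=1-P$. If $P=0$, then $T_s=X$. If $P=1$, then $T_s=s+X'$
with $s\le1$. In both cases (\ref{cvs}) is clear. Otherwise, let
\[
r=\E[X-s\mid X>s],\qquad b=\E[s-X\mid X\le s],
\]
and let $v_+$, $v_-$ be the variances of $X$ given $X>s$ and given $X\le s$. By
(\ref{couple}), $r\le1$ and $v_++r^2\le v+1$. We have $\E T_s=1+P(1-r)\le1+P$,
and the law of total variance gives
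\[
v=Qv_-+Pv_++PQ(b+r)^2,\qquad \Var T_s=Qv_-+Pv+PQ(b+1)^2 .
\]

If $P\ge1/5$, then $P(2-P)\ge(1+P)^2/4$, and (\ref{cvs}) follows from
\[
\Var T_s\ge Pv+PQ\ge P(2-P)v .
\]
If $P<1/5$, subtract the two variances:
\[
v-\Var T_s\le P(v_+-v)-PQ(1-r^2)\le P^2(1-r^2)\le P^2 .
\]
Multiply this by $Q$ and use $PQ\le\Var T_s$. The result is $Qv\le\Var T_s$.
Since $Q>4/5>(1+P)^2/4$, the claim is proven.

Write (\ref{cvs}) as $\E T_s^2\ge(1+v/4)(\E T_s)^2$ and average over the
stationary distribution of $s$. By Jensen's inequality, $W_2\ge(1+v/4)W_1^2$,
that is, $c\ge c^0/2$.

To see that the factors are sharp, take the perfect integrator with equal heights
which needs $n$ impulses to fire. Then $X$ has a gamma distribution and $v=1/n$.
Fix $\Delta<1$ and let $n\to\infty$. The probability $q=\PP(X\le\Delta)$ is
exponentially small in $n$, and so is $U-1\le\sum_{i\ge1}q^i$. With probability
$(1-q)/U$, a stationary ISI has $s=\Delta$ and $X>\Delta$, and so equals
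$\Delta+X'$. On the complementary event, which is independent of $X'$, it is at
most $\Delta+X'$. Hence $W_k=\E(\Delta+X')^k+O(q)$ for $k=1,2$. This gives
$W_1\to1+\Delta$ and $c/c^0\to1/(1+\Delta)$, where $\Delta$ may be arbitrarily
close to 1. We have proven the following.

\begin{theorem}\label{thmom}
For every neuron and every delay,
\[
W_1^0\le W_1<2W_1^0,\qquad c\ge c^0/2 .
\]
The constants $2$ and $1/2$ cannot be improved, even for equal heights.
\end{theorem}

\subsection{Fano factor: general lower bound}

By T2, the variable $S_\nu-\nu=\Delta+R_\Delta-\nu$ has standard deviation
$\sqrt{vU}$. By (\ref{resid}) and the triangle inequality,
$\sqrt{vU}\le1+\sqrt{\Var\nu}$. Put $z=(vU)^{-1/2}$. Using $\Delta+1<2U$ in
(\ref{fano}), we obtain
\begin{equation}\label{zbound}
F\ge v\,(1-z)_+^2+\frac{v^2z^2}{4}.
\end{equation}
The right-hand side is smallest at $z=4/(4+v)$, which gives the next bound.

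\begin{theorem}\label{thgen}
For every neuron and every delay,
\[
F\ge\frac{(F^0)^2}{4+F^0}\ge\frac{(F^0)^2}{5}.
\]
\end{theorem}

We will also need to know what a small value of $F/v$ implies for the cycle. By
(\ref{fano}), (\ref{U}) and $U\ge1$,
\begin{equation}\label{FU}
F\ge\frac{vU}{(U+1)^2}\ge\frac{v}{U+3}.
\end{equation}
If $F\le v/16$, then (\ref{zbound}) gives $z\ge3/4$. Hence $vU\le2$ and
$\Var\nu\le FU\le2F/v$. Let $j$ be an integer nearest to $U$. Since $\nu$ is an
integer, $|\nu-j|\le2|\nu-U|$. Therefore,
\begin{equation}\label{lock}
F\le\frac v{16}\quad\Rightarrow\quad
j\ge\frac vF-4\quad\text{and}\quad\E(\nu-j)^2\le\frac{8F}{v}.
\end{equation}
In words, the cycle must be long and must nearly always contain exactly $j$ ISIs.

\subsection{Spread of the time of the $k$th spike}\label{spread}

The event $\nu=j$ essentially confines $S_{j-1}$ to an interval of length 1. Here
we find how large $j$ may be if this is to fail with probability not much above
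$v$. Put $\phi(x)=e^x-1-x$. The constant $C_*$ of (\ref{main}) comes from the
following inequality.

\begin{lemma}\label{lemel}
For all $\theta,\eta>0$ and all real $x$,
\[
\left(\frac1\theta+\frac1\eta\right)
\left(\frac{\phi(\theta x)}{\theta}+\frac{\phi(-\eta x)}{\eta}\right)
\ge\frac{C_*}{4}\,x^2 .
\]
\end{lemma}

\begin{proof}
The case $x=0$ is trivial. Otherwise, after rescaling $\theta$, $\eta$ and
exchanging them if $x<0$, we may take $x=1$. The left-hand side is then
\[
D=\left(\frac1\theta+\frac1\eta\right)(A-B),\qquad
A=\frac{e^\theta-1}{\theta},\qquad B=\frac{1-e^{-\eta}}{\eta}.
\]
We have $B\le1/\eta$ and $B\le2/(2+\eta)$, the latter being equivalent to
$\tanh(\eta/2)\le\eta/2$. Using the first bound for $\eta\ge2$ and the second for
$\eta\le2$, we get $B(1+\eta)\le3/2$.

If $\theta\ge1$, then $\eta(D-A/\theta)=A-B(1+\eta/\theta)\ge e-1-3/2>0$. So
$D\ge A/\theta\ge C_*/4$.

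If $\theta<1$, put $u=\eta/(2+\eta)$. Then $1/\eta=(1-u)/(2u)$ and
$A-B\ge\theta/2+\theta^2/6+u$. Hence
\begin{align*}
D&\ge\frac1\theta\left(\frac\theta2+\frac{\theta^2}6+u\right)
+\frac{1-u}{2u}\left(\frac\theta2+u\right)
=1-\frac{\theta}{12}+\frac u\theta-\frac u2+\frac{\theta}{4u}\\
&\ge\frac{11}{12}+\frac{u}{2\theta}+\frac{\theta}{4u}
\ge\frac{11}{12}+\frac1{\sqrt2}>1.6>\frac{e^2-1}{4}\ge\frac{C_*}{4}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lemkey}
Consider any sequence of neurons with $v\to0$. Let $\kappa>1/C_*$ and
$k=\lfloor\kappa/(vL)\rfloor$. There are $\varepsilon>0$ and a subsequence along
which
\begin{equation}\label{anti}
\PP(S_k\notin J)\ge v^{1-\varepsilon}
\quad\text{for every interval $J$ of length $1+\varepsilon$.}
\end{equation}
If, in addition,
\begin{equation}\label{third}
L\,\E|Z|^3=o(v),
\end{equation}
then it is enough to assume $\kappa>1/8$.
\end{lemma}

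\begin{proof}
Define probability measures on the real line by
\[
\rho_v(A)=\frac1v\,\E[Z^2;\,LZ\in A].
\]
They show which deviations of $X$, on the scale $1/L$, make up the variance. We
consider two cases.

\medskip\noindent\emph{Case 1: the sequence $\rho_v$ is tight.}
Pass to a subsequence which converges weakly to a probability measure $\rho$.
Under (\ref{third}), $\int|x|\,\rho_v(dx)\to0$, so we are in this case with
$\rho=\delta_0$. Put $C'=8$ under (\ref{third}) and $C'=C_*$ otherwise. Since
$C'\kappa>1$, we can choose $\ell\in\,]0;1[$ and then $M$ so that $\pm M$ are not
atoms of $\rho$ and
\begin{equation}\label{choice}
C'\kappa\ell\,\rho([-M;M])>1,\qquad \ell+\kappa/M^2<1 .
\end{equation}

Let $\mathcal A$ be the event that $|LZ_i|\le M$ for all $i\le k$. By Chebyshev's
inequality, $q=\PP(|LZ|>M)\le vL^2/M^2\to0$. Therefore,
\begin{equation}\label{cost}
\PP(\mathcal A)=(1-q)^k\ge v^{\kappa/M^2+o(1)} .
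\end{equation}
Given $\mathcal A$, the $Z_i$ are i.i.d.\ copies of a variable $\tilde Z$, which
is $Z$ conditioned on $|LZ|\le M$. Since $\E Z=0$, the mean $d=\E\tilde Z$
satisfies
\[
|d|\le\frac{\E[\,|Z|;\,|LZ|>M]}{1-q}=O(vL).
\]
For fixed $\theta$,
\[
\E e^{\theta L\tilde Z}=1+\theta Ld+\frac{vL^2}{1-q}
\int_{[-M;M]}\frac{\phi(\theta x)}{x^2}\,\rho_v(dx),
\]
where the integrand is $\theta^2/2$ at $x=0$. The last two terms are $O(vL^2)$,
so the logarithm of the whole expression equals their sum up to $O(v^2L^4)$. Thus
for $Y=S_k-k-kd$ we have
\[
\frac1L\ln\E[e^{\theta LY}\mid\mathcal A]\to\Lambda(\theta)
=\kappa\int_{[-M;M]}\frac{\phi(\theta x)}{x^2}\,\rho(dx).
\]
This $\Lambda$ is nonnegative, finite and differentiable. By the definition of
$\Lambda^*$, the set where $\Lambda^*\le\ell$ is the interval $[-b_-;b_+]$ with
\[
b_\pm=\inf_{\theta>0}\frac{\ell+\Lambda(\pm\theta)}{\theta}\ge0 .
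\]
For any $\theta,\eta>0$, the inequality of arithmetic and geometric means and
Lemma~\ref{lemel} give
\begin{align*}
\frac{\ell+\Lambda(\theta)}{\theta}+\frac{\ell+\Lambda(-\eta)}{\eta}
&\ge2\sqrt{\ell\left(\frac1\theta+\frac1\eta\right)
\left(\frac{\Lambda(\theta)}\theta+\frac{\Lambda(-\eta)}\eta\right)}\\
&\ge\sqrt{C_*\kappa\ell\,\rho([-M;M])}.
\end{align*}
If $\rho=\delta_0$, then $\Lambda(\theta)=\kappa\theta^2/2$ and
$b_++b_-=\sqrt{8\kappa\ell}$. In either situation, (\ref{choice}) yields
$b_++b_->1$.

Choose $\varepsilon>0$ with $b_++b_->1+3\varepsilon$ and
$\ell+\kappa/M^2<1-\varepsilon$. By T3, applied under the condition $\mathcal A$,
and by (\ref{cost}), each of the events $Y>b_+-\varepsilon$ and
$Y<-b_-+\varepsilon$ has probability at least $v^{\ell+\kappa/M^2+o(1)}$. An
interval of length $1+\varepsilon$ cannot meet both of these half-lines. This
proves (\ref{anti}).

\medskip\noindent\emph{Case 2: the sequence $\rho_v$ is not tight.}
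Along a subsequence, there are $\beta>0$ and $M_v\to\infty$ such that
$\rho_v(\{|x|>M_v\})\ge3\beta$. Very long ISIs cannot be responsible for this.
Indeed, $P^0(2)\le v$ by Chebyshev's inequality, so $P^0(2i)\le v^i$ by
(\ref{nbu}), and
\[
\E[Z^2;\,|Z|>3]\le\sum_{i\ge2}(2i+1)^2v^i=O(v^2).
\]
Hence, along a further subsequence, one of the two variables $Z'=\pm Z$ satisfies
\[
w=\E[Z^2;\mathcal B]\in[\beta v;v],\qquad \mathcal B=\{M_v/L<Z'\le3\}.
\]
Put $\theta=40/(kw)$. The ratio $\theta/L$ stays between two positive constants.
Let $\QQ$ be the measure under which $Z'_1,\dots,Z'_k$ are independent and each
has the density
\[
\frac{1+\theta Z'\mathbf 1_{\mathcal B}}{1+\alpha},\qquad
\alpha=\theta\,\E[Z';\mathcal B]\le\frac{\theta wL}{M_v}=\frac{40L}{kM_v}\to0,
\]
with respect to its original distribution. Under $\QQ$, the sum
$\Sigma=Z'_1+\dots+Z'_k$ has mean $k\theta w/(1+\alpha)\to40$ and variance at
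most $k(v+3\theta w)\to120$. By Chebyshev's inequality, eventually
$\QQ(\Sigma>20)\ge1/2$. The relative entropy of $\QQ$ is at most
\[
k\,\E[(1+\theta Z')\ln(1+\theta Z');\mathcal B]
\le k\theta^2w\sup_{x\ge\theta M_v/L}\frac{(1+x)\ln(1+x)}{x^2}=o(L),
\]
because $k\theta^2w=40\theta=O(L)$ and $\theta M_v/L\to\infty$. By T4,
$\PP(\Sigma>20)\ge v^{o(1)}$. On the other hand,
$\PP(|\Sigma|<1)\ge1-kv\to1$. Since $\Sigma=\pm(S_k-k)$, the bound (\ref{anti})
holds with $\varepsilon=1/2$.
\end{proof}

\subsection{Fano factor: asymptotic lower bound}

Suppose that $F\le Cv^2L$ for some $0<C<C_*$ along a sequence of neurons and
delays with $v\to0$. Choose $\kappa$ with $1/C_*<\kappa<1/C$, and take $k$,
$\varepsilon$ and the subsequence from Lemma~\ref{lemkey}. By (\ref{lock}),
eventually
\[
j-1\ge\frac1{CvL}-5\ge k,\qquad \PP(\nu\ne j)\le8CvL .
\]
The equality $\nu=j$ means that $S_{j-1}\le\Delta<S_{j-1}+X_j$. Therefore,
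\[
\PP\bigl(S_{j-1}\notin[\Delta-1-\varepsilon;\Delta]\bigr)
\le\PP(\nu\ne j)+\PP(X_j>1+\varepsilon)\le8CvL+v/\varepsilon^2 .
\]
But $S_{j-1}-S_k$ is independent of $S_k$. Conditioning on it, we see from
(\ref{anti}) that the left-hand side is at least $v^{1-\varepsilon}$. For small
$v$, this is a contradiction. Under (\ref{third}), the same argument works for
any $C<8$. We have proven the lower bound in (\ref{main}).

\begin{theorem}\label{thlow}
For every $C<C_*$, there is $v_C>0$ such that every neuron with $F^0<v_C$
satisfies
\[
F\ge C\,(F^0)^2\ln(1/F^0)\quad\text{for all }\Delta>0 .
\]
Along a sequence of neurons with $F^0\to0$ which satisfies (\ref{third}), this
inequality eventually holds for every $C<8$.
\end{theorem}

\subsection{A neuron attaining the bound}\label{example}

The inequality of Lemma~\ref{lemel} becomes an equality when $\eta\to\infty$ and
$\theta x$ minimizes the function in (\ref{main}). This suggests ISIs whose
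deviations are rare and all of one size and one sign. Let $x_*=1.5936\dots$ be
the point of minimum in (\ref{main}). Differentiation gives
\begin{equation}\label{xstar}
1-e^{-x_*}=\frac{x_*}{2},\qquad C_*=\frac{2e^{x_*}}{x_*}.
\end{equation}
In this subsection, $W_1^0$ is not normalized to 1. For a large integer $m$, put
\[
k=\left\lceil\frac{e^{mx_*/2}}{m^2}\right\rceil,\qquad
\Delta=k+\frac1{2m},\qquad \omega=\frac{me^{-x_*}}{\Delta}.
\]
Note that $\omega\to0$ as $m\to\infty$. Take $y\equiv1$ and $V_0=1$. Let the
input be the sum of two independent Poisson streams: small impulses of height $h$
with intensity $1/h$, and large impulses of height $1/m$ with intensity $\omega$.
This is a Poisson stream with i.i.d.\ heights, so Cond1--Cond4 hold.

First replace the small impulses by a steady growth of the voltage at unit speed.
If $\Pi(t)$ counts the large impulses in $]0;t]$, then
$X=\inf\{t\colon t+\Pi(t)/m>1\}$. We have $0\le1-X\le\Pi(1)/m$. Moreover,
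$1-X=1/m$ if $\Pi(1-1/m)=\Pi(1)=1$. Hence
\[
\E(1-X)\le\frac\omega m,\qquad
\left(1-\frac1m\right)\frac{\omega e^{-\omega}}{m^2}\le\E(1-X)^2
\le\frac{\omega+\omega^2}{m^2}.
\]
So, as $m\to\infty$, $W_1^0\to1$ and
\begin{equation}\label{F0ex}
F^0\sim\frac{\omega}{m^2}\sim\frac{e^{-x_*}}{mk}\sim e^{-x_*}m\,e^{-mx_*/2},
\qquad \ln\frac1{F^0}\sim\frac{mx_*}{2}.
\end{equation}

Each ISI is at most 1, so there are at least $k$ spikes in $]0;\Delta]$. Each
spike uses up at least one unit of voltage, so there are at most
$\Delta+\Pi(\Delta)/m$ of them. Thus
\[
0\le\nu-k-1\le\lfloor\Pi(\Delta)/m\rfloor .
\]
If $mx_*\ge2$, then $\lfloor i/m\rfloor^2\le e^{x_*(i-m)}$ for all integers
$i\ge0$. The variable $\Pi(\Delta)$ is Poisson with mean $me^{-x_*}$. By
(\ref{xstar}) and (\ref{F0ex}),
\[
\E(\nu-k-1)^2\le\E e^{x_*(\Pi(\Delta)-m)}
=e^{m(1-e^{-x_*})-mx_*}=e^{-mx_*/2}=o(F^0).
\]
Consequently, $U=k+1+o(1)$ and $\Var\nu=o(F^0)$. Now (\ref{fano}), (\ref{xstar})
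and (\ref{F0ex}) give
\begin{equation}\label{Fex}
F\sim\frac{F^0}{k}\sim me^{x_*}(F^0)^2\sim C_*(F^0)^2\ln\frac1{F^0}.
\end{equation}

It remains to restore the small impulses. Fix $m$ and let $h\to0$. The voltage
they supply during $]0;t]$ tends to $t$ in probability, uniformly for $t\le2$.
Since $t+\Pi(t)/m$ grows at least at unit speed, the ISI $X^{(h)}$ tends to $X$
in probability. In particular, $\PP(X^{(h)}>2)\to0$. By (\ref{nbu}), the tails of
$X^{(h)}$ are uniformly exponentially small, so its moments converge too.

All atoms of $X$, and hence of every $S_i$, are multiples of $1/m$, while
$\Delta$ is not. So each probability $\PP(\nu>i)=\PP(S_i\le\Delta)$ converges to
its value for the steady growth. By (\ref{nutail}) and dominated convergence, so
do $U$ and $\Var\nu$. Thus $F^0$ and the expression (\ref{fano}) converge.
Choosing $h=h(m)$ small enough preserves (\ref{F0ex}) and (\ref{Fex}). This
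completes the proof of (\ref{main}).

\begin{theorem}\label{thex}
There is a sequence of perfect integrators, each with two possible impulse
heights, and a sequence of delays, such that $F^0\to0$ and
$F\sim C_*(F^0)^2\ln(1/F^0)$.
\end{theorem}

\subsection{Lower bound for a given number of input impulses}

Here we compare any neuron with a perfect integrator which uses the same mean
number $\bar n$ of impulses per spike. Let $\gamma_u$, $u\ge0$, be the gamma
process: it has stationary independent increments, and $\gamma_u$ has the gamma
distribution with shape $u$ and rate $\lambda$. The following lemma is an
analogue of the extremal property of the Erlang distribution among absorption
times of finite Markov chains, \cite{Aldous1987,OCinneide1991}. Here the
monotonicity of $y$ takes the place of a bound on the number of states.

\begin{lemma}\label{lemgamma}
For every neuron, every $k\ge1$ and every real $b$,
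\[
\E(S_k-b)_+\ge\E(\gamma_{k\bar n}-b)_+,\qquad
\E(b-S_k)_+\ge\E(b-\gamma_{k\bar n})_+ .
\]
In particular, $F^0\ge1/\bar n$.
\end{lemma}

\begin{proof}
Let $K$ be the number of the input impulse which triggers the first spike. Then
$X=t_K$, and $\E K=\bar n$ by Wald's identity for the input intervals. Put
$\psi(x)=(x-b)_+$ and $\chi(x)=\E\psi(x+\gamma_1)-\psi(x)$. The function $\chi$
is nonnegative and nondecreasing. The event $K>i$ is determined by the first $i$
impulses. Therefore, with $t_0=0$,
\[
\E\psi(X)=\psi(0)+\sum_{i\ge0}\E[\psi(t_{i+1})-\psi(t_i);K>i]
=\psi(0)+\sum_{i\ge0}\E[\chi(t_i);K>i].
\]

The heights and the ratios $t_1/t_i,\dots,t_{i-1}/t_i$ are independent of $t_i$.
If they are fixed, increasing $t_i$ stretches all intervals between the first $i$
impulses. By Cond2, this cannot raise the voltage at any of these arrivals. So
$\PP(K>i\mid t_i)$ is nondecreasing in $t_i$. Two nondecreasing functions of one
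random variable have nonnegative covariance, whence
\[
\E[\chi(t_i);K>i]\ge\E\chi(t_i)\,\PP(K>i).
\]
Put $G(u)=\E\psi(\gamma_u)$. Since $\E\chi(t_i)=G(i+1)-G(i)$, we get
$\E\psi(X)\ge\E G(K)$. The function $G$ is continuous. It is convex, because
convexity of $\psi$ makes $G(u+\delta)-G(u)$ nondecreasing in $u$ for each
$\delta>0$. By Jensen's inequality, $\E\psi(X)\ge G(\bar n)$.

This is the first inequality for $k=1$. For larger $k$, replace the summands of
$S_k$ by independent gamma variables one at a time. The second inequality follows
from the first, since the means are equal. Integrating the first one over $b\ge0$
for $k=1$ gives $\E X^2\ge\E\gamma_{\bar n}^2$, that is, $F^0\ge1/\bar n$.
\end{proof}

Now suppose that $F\le C\ln\bar n/\bar n^2$ for some $0<C<8$ along a sequence of
neurons and delays with $\bar n\to\infty$. Put $l=\ln\bar n$. By
Lemma~\ref{lemgamma}, $F/v\le Cl/\bar n\to0$. Choose $\kappa$ with
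$1/8<\kappa<1/C$, and let $k=\lfloor\kappa\bar n/l\rfloor$. By (\ref{lock}),
eventually $j-1\ge k$ and
\begin{equation}\label{small}
\E|\nu-j|\le\E(\nu-j)^2\le8Cl/\bar n .
\end{equation}

Let us bound $\E|\nu-j|$ from below. If $S_{j-1}>\Delta$, then $\nu\le j-1$ and
$S_{j-1}-\Delta=R_\Delta+\sum_{\nu<i<j}X_i$. By (\ref{couple}), the mean of this
expression given $\nu$ is at most $j-\nu$. Next,
$(\Delta-S_j)_+\le\sum_{i>j}X_i\mathbf 1_{\{\nu\ge i\}}$, and $X_i$ is
independent of the event $\nu\ge i$. These two observations give
\[
\E(j-\nu)_+\ge\E(S_{j-1}-\Delta)_+,\qquad \E(\nu-j)_+\ge\E(\Delta-S_j)_+ .
\]
Use the first inequality if $\Delta\le j-1/2$ and the second one otherwise. By
Jensen's inequality, replacing each $X_i$ with $i>k$ by its mean can only
decrease the right-hand sides. Together with Lemma~\ref{lemgamma}, this yields
\[
\E|\nu-j|\ge\min_\pm\E\left(\pm(S_k-k)-\tfrac12\right)_+
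\ge\min_\pm\E\left(\pm Y-\tfrac12\right)_+,\qquad Y=\gamma_{k\bar n}-k .
\]
In our units $\lambda=\bar n$, so
\[
\frac1l\ln\E e^{\theta lY}=\frac{k\bar n}{l}
\left(-\ln\left(1-\frac{\theta l}{\bar n}\right)-\frac{\theta l}{\bar n}\right)
\to\frac{\kappa\theta^2}{2}.
\]
By T3, for any $\varepsilon>0$,
\[
\E|\nu-j|\ge\varepsilon\min_\pm\PP\left(\pm Y>\tfrac12+\varepsilon\right)
\ge\bar n^{-(1+2\varepsilon)^2/(8\kappa)-o(1)} .
\]
Since $8\kappa>1$, this contradicts (\ref{small}) for small $\varepsilon$. We
have proven the following.

\begin{theorem}\label{thn}
For every $C<8$, there is $n_C$ such that every neuron with
$\bar n=\lambda W_1^0>n_C$ satisfies
\[
F\ge C\,\frac{\ln\bar n}{\bar n^2}\quad\text{for all }\Delta>0 .
\]
\end{theorem}

\subsection{The least Fano factor for standard models}

Fix $y$, $V_0$ and a mean drive $\mu$ which is suprathreshold:
\begin{equation}\label{supra}
\mu\int_0^\infty y(u)\,du>V_0 .
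\end{equation}
Let all impulses have the height $h=\mu/\lambda$, and let $\lambda\to\infty$.

We first estimate the tails of $X$, in the original unit of time. Let $V(t)$ be
the voltage after a reset at 0, with firing switched off. Its mean is
$\bar V(t)=\mu\int_0^ty(u)\,du$. By (\ref{supra}), there are $0<t_*<t^*$ with
$\bar V(t_*)=V_0$ and $y(t^*)>0$. By Cond2, $y$ is an average of indicators of
intervals starting at 0. Therefore, if $N^{in}(s)$ counts the input impulses,
\[
|V(t)-\bar V(t)|\le2h\sup_{s\le t^*}|N^{in}(s)-\lambda s|,\qquad t\le t^*.
\]
On $[0;t^*]$, the function $\bar V$ grows at speed at least $\mu y(t^*)$. So, for
$0<x\le t^*-t_*$,
\[
\PP(|X-t_*|>x)
\le\PP\left(\sup_{s\le t^*}|N^{in}(s)-\lambda s|\ge\frac{\lambda y(t^*)x}{2}\right)
\le2e^{-b_1\lambda x^2}.
\]
The last step is Doob's inequality for the exponential martingales of the Poisson
process. Here and below, $b_1,b_2,b_3>0$ do not depend on $\lambda$. By
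(\ref{nbu}), $P^0(it^*)\le P^0(t^*)^i$. For large $\lambda$, this extends the
estimate to
\[
\PP(|X-t_*|>x)\le2e^{-b_2\lambda\min(x,x^2)},\qquad x>0 .
\]
Hence $\E e^{\sqrt\lambda|X-t_*|}$ is bounded, $W_1^0=t_*+O(\lambda^{-1/2})$ and
$\bar n\sim\lambda t_*$.

Return to the unit $W_1^0=1$. We have shown that $\E e^{b_3\sqrt{\bar n}|Z|}$ is
bounded, so $v=O(1/\bar n)$. By Lemma~\ref{lemgamma}, also $v\ge1/\bar n$. Thus
$L\sim\ln\bar n$ and
\begin{equation}\label{cube}
\E\bigl[|Z|^3e^{4L|Z|}\bigr]=O(v^{3/2}).
\end{equation}
In particular, (\ref{third}) holds, and Theorem~\ref{thlow} gives
$\inf_\Delta F\ge(8-o(1))v^2L$.

For the opposite bound, fix $0<\kappa<1/8$ and take
\[
k=\lfloor\kappa/(vL)\rfloor,\qquad\Delta=k+\tfrac12 .
\]
By Taylor's formula and (\ref{cube}), the number
$\Theta=\max_\pm\ln\E e^{\pm4LZ}$ satisfies $\Theta\sim8vL^2\to0$. For $i\ge1$,
the event $\nu\ge k+1+i$ means that $S_{k+i}-(k+i)\le-(i-1/2)$. The event
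$\nu\le k+1-i$ is empty for $i>k$, and otherwise means that
$S_{k+1-i}-(k+1-i)>i-1/2$. By the exponential Markov inequality,
\[
\PP(|\nu-k-1|\ge i)\le2e^{(k+i)\Theta-4L(i-1/2)} .
\]
Summing over $i$ with the weights $2i-1$, we get
\[
\E(\nu-k-1)^2=O(e^{k\Theta-2L})\le v^{2-8\kappa-o(1)}=o(v).
\]
By (\ref{fano}), $F\sim v/k\sim v^2L/\kappa$. Since $\kappa$ may be arbitrarily
close to $1/8$, we arrive at the last result.

\begin{theorem}\label{thstd}
Let $y$, $V_0$ and $\mu$ be fixed and satisfy (\ref{supra}), and let all heights
equal $\mu/\lambda$. As $\lambda\to\infty$, we have $F^0\to0$ and
\[
\inf_{\Delta>0}F\sim8\,(F^0)^2\ln(1/F^0).
\]
In particular, the perfect integrator which needs $n$ equal impulses to fire has
$\bar n=n$, $F^0=1/n$ and $\inf_\Delta F\sim8\ln n/n^2$. So the constant in
Theorem~\ref{thn} cannot be improved.
\end{theorem}

For the LIF and the binding neuron, the condition (\ref{supra}) reads
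$\lambda h\tau>V_0$.

\section{Conclusions and discussion}\label{disc}

We have found how far a delayed fast inhibitory feedback with Prop1--Prop3 can
reduce the firing variability of a neuron with Cond1--Cond4. For a single ISI,
the limit is a factor of 2 in the coefficient of variation. For long spike
counts, it is $F\sim C_*(F^0)^2\ln(1/F^0)$. In the examples of
Theorems~\ref{thex} and \ref{thstd}, we still have $c^2\ge F^0/4$, so
$F/c^2\to0$. A renewal process has $F=c^2$. Hence replacing the output by a
renewal process with the exact pdf $p(t)$ of \cite{VS2018} can overestimate the
count variance by an arbitrarily large factor.

The two constants, $C_*$ and 8, correspond to two kinds of timing error. In the
standard models, the error accumulated during the delay is nearly Gaussian, and
the reset has to avoid both of its tails. In Sec.~\ref{example}, it is nearly
Poisson and is bounded on one side. The reset can be placed right at that bound.

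Some restriction on the heights is needed for any lower bound on $F$ in terms of
$F^0$. Suppose that the height may depend on the number of the impulse since the
last reset. Take $y\equiv1$, $v\in\,]0;1[$ and integers $\lambda,b\ge2$. Let the
impulse number $\lambda$ exceed $V_0$ with probability $1-v/b^2$, let the impulse
number $b\lambda$ always exceed $V_0$, and let the heights in all other cases be
below $V_0/(b\lambda)$. The relation (\ref{fano}) remains valid. As
$\lambda\to\infty$, the ISI takes only the values 1 and $b$. If $\Delta=k+1/2$
with an integer $k$, and then $b\to\infty$, we get $F^0\to v$, $\Var\nu\to0$ and
$F\to v(k+1)/(k+3/2)^2$. This is arbitrarily small for large $k$.

The results have the following limitations. By (\ref{U}) and (\ref{FU}),
$F\ge F^0/(4+\Delta/W_1^0)$. So a large gain needs a delay of many ISIs, and our
examples rely on this delay being exact and on the line holding one impulse.
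Theorems~\ref{thlow}--\ref{thstd} are asymptotic, and we give no error terms.
Finally, if the heights must be equal but the decay law may vary as $F^0\to0$,
then the best constant in (\ref{main}) lies between $C_*$ and 8. We have not
determined it.

\begin{thebibliography}{99}

\bibitem{Shadlen1998}
M.~N. Shadlen and W.~T. Newsome, ``The variable discharge of cortical neurons:
Implications for connectivity, computation, and information coding'',
\emph{The Journal of Neuroscience} \textbf{18} (1998) 3870--3896.

\bibitem{Softky1993}
W.~R. Softky and C.~Koch, ``The highly irregular firing of cortical cells is
inconsistent with temporal integration of random EPSPs'',
\emph{The Journal of Neuroscience} \textbf{13} (1993) 334--350.

\bibitem{Ratnam2000}
R.~Ratnam and M.~E. Nelson, ``Nonrenewal statistics of electrosensory afferent
spike trains: Implications for the detection of weak sensory signals'',
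\emph{The Journal of Neuroscience} \textbf{20} (2000) 6672--6683.

\bibitem{Chacron2004}
M.~J. Chacron, B.~Lindner and A.~Longtin, ``Noise shaping by interval
correlations increases information transfer'', \emph{Physical Review Letters}
\textbf{92} (2004) 080601.

\bibitem{Bacci2006}
A.~Bacci and J.~R. Huguenard, ``Enhancement of spike-timing precision by autaptic
transmission in neocortical inhibitory interneurons'', \emph{Neuron} \textbf{49}
(2006) 119--130.

\bibitem{Lestas2010}
I.~Lestas, G.~Vinnicombe and J.~Paulsson, ``Fundamental limits on the suppression
of molecular fluctuations'', \emph{Nature} \textbf{467} (2010) 174--178.

\bibitem{VS2018}
A.~Vidybida and O.~Shchur, ``Relation between firing statistics of spiking neuron
with delayed fast inhibitory feedback and without feedback'',
\emph{Fluctuation and Noise Letters} \textbf{17} (2018) 1850005,
arXiv:1712.00359.

\bibitem{VK2013}
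A.~K. Vidybida and K.~G. Kravchuk, ``Firing statistics of inhibitory neuron with
delayed feedback. I. Output ISI probability density'', \emph{BioSystems}
\textbf{112} (2013) 224--232.

\bibitem{SV2021}
O.~Shchur and A.~Vidybida, ``Distribution of interspike intervals of a neuron
with inhibitory autapse stimulated with a renewal process'', arXiv:2110.11161.

\bibitem{KV2013}
K.~Kravchuk and A.~Vidybida, ``Firing statistics of inhibitory neuron with
delayed feedback. II. Non-Markovian behavior'', arXiv:1210.3229.

\bibitem{V2015}
A.~K. Vidybida, ``Fast \emph{Cl}-type inhibitory neuron with delayed feedback has
non-Markov output statistics'', arXiv:1508.04624.

\bibitem{Yang2019}
Y.~Yang, L.~Baumg\"artner, R.~Silva and R.~Renner, ``Accuracy enhancing protocols
for quantum clocks'', arXiv:1905.09707.

\bibitem{Dominguez2026}
P.~\'A. Dom\'inguez, C.~Chubb and M.~P. Woods, ``Characterising the precision of
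a clock without any external time reference'', arXiv:2609.31832.

\bibitem{Cox1962}
D.~R. Cox, \emph{Renewal Theory} (Methuen, 1962).

\bibitem{Gut2009}
A.~Gut, \emph{Stopped Random Walks: Limit Theorems and Applications}, 2nd ed.
(Springer, 2009).

\bibitem{DZ1998}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications},
2nd ed. (Springer, 1998).

\bibitem{BP1975}
R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life
Testing} (Holt, Rinehart and Winston, 1975).

\bibitem{Aldous1987}
D.~Aldous and L.~Shepp, ``The least variable phase type distribution is Erlang'',
\emph{Stochastic Models} \textbf{3} (1987) 467--473.

\bibitem{OCinneide1991}
C.~A. O'Cinneide, ``Phase-type distributions and majorization'',
\emph{The Annals of Applied Probability} \textbf{1} (1991) 219--227.

\end{thebibliography}

\end{document}
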